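\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cW{{\cal W}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\newcommand{\up}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Witnesses for increasing events: a Kahn--Kalai theorem, up to
dilation, for unconditional log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an unconditional log-concave vector with a density on $\R^n$. Bednorz
showed that for $p\gs n$ the $p$-th moment of a monotone function of moderate growth
is determined by one orthant, called a witness. We extend the witness method to all
$p\gs1$. If an increasing set cannot be covered by orthants of total probability less
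than $e^{-p}$, then with probability at least $e^{-p}$ it contains $K$ times the
coordinatewise maximum of $m$ independent copies of $(|X_i|)_{i\ls n}$, where
$K=C\max\{1,n/p\}^{6/m}$. Thus logarithmically many copies and a universal dilation
suffice. Two examples show the limits of the method. The exponent $6/m$ cannot be
lowered below $1/(2m)$, and for dependent entries the dilation $1.001$ may require
more than $n^{c}$ copies.
\end{abstract}

\section{Introduction}

Throughout the paper $X$ is a random vector in $\R^n$ whose density is log-concave and
unconditional, that is, invariant under changes of signs of the coordinates. We work with
$$
Y=(|X_1|,\dots,|X_n|),\qquad G(a)=\P(Y\gs a),\quad a\in\R^n_+ .
$$
Inequalities, maxima $\vee$ and products of vectors are understood coordinatewise.
For $\cW\subset\R^n_+$ let $\up{\cW}=\{x:\;x\gs a\mbox{ for some }a\in\cW\}$.
A Borel set $A\subset\R^n_+$ is increasing if $A=\up{A}$, and decreasing if its
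complement is increasing.
\smallskip

\noindent
Bednorz's approach to the Sudakov minoration \cite{B14} explains why a function of $X$
is large by pointing to an event $\{Y\gs a\}$. The point $a$ is called a witness. We
ask how well witnesses describe an arbitrary increasing event. The cost of a countable
family $\cW$ is $\sum_{a\in\cW}G(a)$, and for $A\subset\R^n_+$ we put
$$
w(A)=\inf\Big\{\sum_{a\in\cW}G(a):\;A\subset\up{\cW}\Big\}\ls1 .
$$
One direction is immediate.
\begin{prop}\label{trivial}
For every Borel $A\subset\R^n_+$ and $\lambda\gs1$ we have
$\P(Y\in\lambda A)\ls w(A)^{\lambda}$.
\end{prop}
\begin{proof}
By Pr\'ekopa's theorem $G$ is log-concave. Since $G(0)=1$,
\begin{equation}\label{power}
G(\lambda a)\ls G(a)^{\lambda}\quad\mbox{for }\lambda\gs1 .
\end{equation}
Hence $A\subset\up{\cW}$ gives
$\P(Y\in\lambda A)\ls\sum_{\cW}G(a)^\lambda\ls(\sum_{\cW}G(a))^{\lambda}$.
\end{proof}
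We look for a converse. Let $Y^1,Y^2,\dots$ be independent copies of $Y$ and let
$Y^{(m)}=Y^1\vee\dots\vee Y^m$. The problem is to find, for a given $p\gs1$, the pairs
$(K,m)$ such that for all increasing $A$
\begin{equation}\label{goal}
w(A)\gs e^{-p}\quad\Longrightarrow\quad\P(KY^{(m)}\in A)\gs e^{-p}.
\end{equation}
The closest earlier results are the following.
\begin{enumerate}
\item High moments. Lata{\l}a \cite{La12} described moments of linear forms through
witnesses. Theorem 2 in \cite{B14} extends this to nondecreasing functions $F$ of
moderate growth: for $p\gs n$
\begin{equation}\label{single}
\|F(Y)\|_p\sim\sup\{F(a):\;G(a)\gs e^{-p}\}.
\end{equation}
A single witness cannot go further. For independent exponentials and $F(x)=\sum_ix_i$
the left side is at least $n$ and the right side equals $p$.
\item Independent two-valued entries. Here $w$ is the quantity that defines the
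expectation threshold of Kahn and Kalai \cite{KK}, see also \cite{Tal}. Their conjecture
was proved by Park and Pham \cite{PP}, after \cite{ALWZ,FKNP}. In the form given in
\cite{PV} it says that if $w(A)>\frac12$, then the maximum of $C\log(n+1)$ copies lies
in $A$ with probability at least $\frac12$. No dilation is needed.
\item Suprema of linear forms. The Sudakov minoration for $X$ was obtained for sets of
$\exp(Cp^2)$ points in \cite{La14,B14}. A proof for $e^p$ points is proposed in
\cite{BMM}, and \cite{B26} gives a two-sided formula for the expected supremum. For a
linear form it is enough to realize a fixed part of a witness. A general increasing
event requires all of its coordinates.
\end{enumerate}
Our main result, Theorem \ref{main}, is that (\ref{goal}) holds for every $X$ as above,
every $p\gs1$ and every $m\gs1$ with
\begin{equation}\label{answer}
K=2^{17}\max\{1,n/p\}^{6/m}.
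\end{equation}
If $A$ is generated by $N$ points, then $n$ may be replaced by $\log N$. For $p\gs n$
one copy and a universal dilation are enough, in agreement with (\ref{single}). For
$p<n$ a universal dilation is enough once $m\gs6\log_2(n/p)$. To our knowledge no
theorem of Kahn--Kalai type was available for this class of dependent vectors.
\smallskip

\noindent
We also show what cannot be improved. By Theorem \ref{lower1}, already independent
exponentials force $K\gs\frac12(n/2p)^{1/(2m)}$ for even $n$. Consequently, for large
$K$ and $n/p\gs K$, the number of copies needed in the worst case is of the exact order
$\log(n/p)/\log K$. By Theorem \ref{lower2} the dilation, absent from the Park--Pham
theorem, is unavoidable here. With $K=1.001$ and $p=1$, (\ref{goal}) may fail for all
$m\ls n^{c}$.
\smallskip

\noindent
Section \ref{tools} contains the analytic tools, in particular an inequality that takes
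the place of independence. In Section \ref{simple} we pass from $A$ to a finite family
of lattice points. Sections \ref{indep} and \ref{disj} treat independent entries and
events with disjoint supports, and give the two examples. The main theorem and the
extension of (\ref{single}) are proved in Section \ref{many}. The letters $c,C$ denote
positive universal constants. The explicit constants are not optimized.

\section{Basic tools}\label{tools}

Let $\mu$ be the law of $Y$. It has a log-concave density $\varphi$ on $\R^n_+$ which is
nonincreasing in each coordinate and decays exponentially. The marginal densities are
therefore bounded and nonincreasing as well. Statement (\ref{goal}) is invariant under
rescaling of the coordinates. So, except in the two examples, we assume that the density
of each $Y_i$ tends to $1$ at $0$. In particular
\begin{equation}\label{small}
\P(Y_i<s)\ls s\quad\mbox{for }s\gs0 .
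\end{equation}
We write $I(a)=\{i:\;a_i\neq0\}$ and $\|a\|_1=\sum_i|a_i|$.

\subsection{Joint tails}

The first estimate below is the Bobkov--Nazarov inequality \cite{BN} in our
normalization. Its short proof also appears in \cite[Lemma 2.2]{B26}.
\begin{lema}\label{tails}
The following inequalities hold.
\begin{enumerate}
\item[(i)] $G(a)\ls e^{-\|a\|_1}$ for all $a\in\R^n_+$.
\item[(ii)] $G(\frac141_S)\gs2^{-|S|}$ for all $S\subset\{1,\dots,n\}$.
\item[(iii)] If $a_i\gs1$ for $i\in I(a)$ and
$Q_a=\{y:\;2a_i\ls y_i<4a_i\mbox{ for }i\in I(a)\}$, then $\mu(Q_a)\gs G(4a)^2$.
\end{enumerate}
\end{lema}
\begin{proof}
(i) The two-dimensional marginal densities are bounded, so inclusion-exclusion gives
$G(sa)=1-s\|a\|_1+o(s)$ as $s\to0$. By (\ref{power}),
$G(a)\ls G(sa)^{1/s}\to e^{-\|a\|_1}$.

(ii) Let $V=\{i\in S:\;Y_i\gs\frac12\}$. By (\ref{small}), $\E1_V\gs\frac121_S$. Also
$G(\frac121_U)\gs\P(V=U)$ for $U\subset S$. As $G$ is nonincreasing and log-concave,
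$$
\log G(\tfrac141_S)\gs\log G(\tfrac12\E1_V)\gs\sum_{U\subset S}\P(V=U)\log\P(V=U)
\gs-|S|\log2 .
$$

(iii) Let $I=I(a)\neq\emptyset$ and let $\psi$ be the density of $(Y_i)_{i\in I}$. By
monotonicity $\mu(Q_a)\gs\psi(4a)$. For $y\gs4a$ we have $\psi(y)\ls\psi(4a)$. Integrating
over the unit cube below $y$ and using (i), we also get
$\psi(y)\ls\exp(-\sum_{i\in I}(y_i-1))$. The geometric mean of these two bounds gives
$$
G(4a)\ls\psi(4a)^{1/2}\Big(\int_4^\infty e^{-(s-1)/2}ds\Big)^{|I|}\ls\psi(4a)^{1/2}.
$$
Together with $\mu(Q_a)\gs\psi(4a)$ this proves (iii).
\end{proof}

\subsection{Independence up to a factor two}

For a product measure, conditions imposed on disjoint sets of coordinates can be combined,
and their probabilities multiply. The same lower bound holds for $\mu$ if each coordinate
may change by a factor two.
\begin{lema}\label{glue}
Let $I\subset\{1,\dots,n\}$ and let $E,E',Z\subset\R^n_+$ be Borel sets. Suppose that for
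all $x\in E$ and $y\in E'$ the set $Z$ contains every $z$ such that
$$
y_i/2\ls z_i\ls2y_i\;\;\mbox{for }i\in I,\qquad x_i/2\ls z_i\ls2x_i\;\;\mbox{for }i\notin I .
$$
Then $\mu(Z)\gs\mu(E)\mu(E')$.
\end{lema}
The proof goes through a four functions inequality and uses the usual transport argument.
Inequalities of this kind for other pairs of means can be found in \cite{CM,MMR}.
\begin{proof}
Define $\Phi(x,y)\in\R^n_+$ by
$$
\Phi_i(x,y)=\min\Big\{2y_i,\frac{x_i+y_i}2\Big\}\;\;(i\in I),\qquad
\Phi_i(x,y)=\min\Big\{2x_i,\frac{x_i+y_i}2\Big\}\;\;(i\notin I).
$$
We claim that for bounded, exponentially decaying Borel functions $f,g,h,k\gs0$ on $\R^n_+$
\begin{equation}\label{four}
f(x)g(y)\ls h(\Phi(x,y))\,k\Big(\frac{x+y}2\Big)\mbox{ for all }x,y
\quad\Longrightarrow\quad\int f\int g\ls\int h\int k .
\end{equation}
Let first $n=1$. By symmetry assume $I=\emptyset$, and assume that $\int f,\int g>0$. Let
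$x(s),y(s)$, $0<s<1$, be the quantile functions of the normalized densities $f$ and $g$.
They are increasing, and $f(x)x'=\int f$, $g(y)y'=\int g$ almost everywhere. The functions
$v=(x+y)/2$ and $z=\min\{2x,v\}$ are increasing too. Almost everywhere $z'=2x'$ or $z'=v'$,
and in both cases $z'v'\gs x'y'$. By the Cauchy--Schwarz inequality
$$
\int h\int k\gs\int_0^1h(z)z'\,ds\int_0^1k(v)v'\,ds
\gs\Big(\int_0^1\sqrt{h(z)k(v)z'v'}\,ds\Big)^2\gs\int f\int g .
$$
For $n>1$ fix the first $n-1$ coordinates of $x$ and $y$, and apply the case $n=1$ in the
last one. It shows that the four functions integrated over the last coordinate satisfy the
hypothesis in dimension $n-1$. So (\ref{four}) follows by induction.

Since $\Phi(x,y)\ls(x+y)/2$, log-concavity and monotonicity give
$$
\varphi(x)\varphi(y)\ls\varphi\Big(\frac{x+y}2\Big)^2
\ls\varphi(\Phi(x,y))\,\varphi\Big(\frac{x+y}2\Big).
$$
Moreover $\Phi(E\times E')\subset Z$. It remains to use (\ref{four}) with $f=\varphi1_E$,
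$g=\varphi1_{E'}$, $h=\varphi1_Z$ and $k=\varphi$.
\end{proof}

\subsection{Random deletion of coordinates}

The next lemma raises the probability of a decreasing event to a high power. The
square-root substitution in its proof is taken from \cite[Lemma 2.7]{B26}.
\begin{lema}\label{thin}
Let $r\gs1$. Let $\xi\in\{0,1\}^n$ be independent of $Y$ and have independent entries with
$\P(\xi_i=1)=1/(9r)$. Then for every decreasing set $B$
$$
\P(4Y\in B)\ls2\,\big(2\P(\xi Y\in B)\big)^r .
$$
\end{lema}
\begin{proof}
We may assume $B\neq\emptyset$, so that $\beta=\P(\xi Y\in B)>0$. By Markov's inequality
the set $E=\{y:\;\P(\xi y\in B)\ls2\beta\}$ has $\mu(E)\gs\frac12$. Take $x\in\frac14B$,
$y\in E$, and let $D=\{i:\;y_i>4x_i\}$. If $\xi$ vanishes on $D$, then $\xi y\in B$. Hence
$$
(8/9)^{|D|}\ls(1-1/(9r))^{r|D|}\ls(2\beta)^r .
$$
The vector $\sqrt Y$ has the density $\psi(s)=\varphi(s^2)\prod_i2s_i$ on $(0,\infty)^n$,
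and $s\mapsto\varphi(s^2)$ is log-concave because $\varphi$ is log-concave and
nonincreasing. For positive $s=\sqrt x$ and $t=\sqrt y$ we have $t_i>2s_i$ on $D$, so
$$
\psi(s)\psi(t)\ls\psi\Big(\frac{s+t}2\Big)^2\prod_{i=1}^n\frac{4s_it_i}{(s_i+t_i)^2}
\ls(8/9)^{|D|}\psi\Big(\frac{s+t}2\Big)^2\ls(2\beta)^r\psi\Big(\frac{s+t}2\Big)^2 .
$$
The Pr\'ekopa--Leindler inequality states that $f(s)g(t)\ls h(\frac{s+t}2)^2$ for all
$s,t$ implies $\int f\int g\ls(\int h)^2$. Applied to the two restrictions of $\psi$, it
yields $\mu(\frac14B)\mu(E)\ls(2\beta)^r$.
\end{proof}

\section{How to simplify the set}\label{simple}

For a nonempty increasing $A$ let $N$ be the smallest cardinality of a family $\cW$ with
$A=\up{\cW}$, possibly infinite, and put
$$
d(A)=\min\{n,\log N\}.
$$
Let $\Lambda=\{0,1,8,8^2,\dots\}^n$. For $a\in\Lambda$ we clearly have
\begin{equation}\label{count}
|I(a)|\ls\|a\|_1,\qquad|\{b\in\Lambda:\;b\ls a\}|\ls2^{\|a\|_1}.
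\end{equation}
Fix $M\gs5$. We split each $t\in\R^n_+$ into its large and small coordinates. Let $[t]$ be
the largest element of $\Lambda$ with $M[t]\ls t$, and let
$v_i(t)=M^{-1}t_i1_{t_i<M}\in[0,1)$. Then
\begin{equation}\label{round}
M[t]\ls t\ls8M[t]\vee Mv(t).
\end{equation}
\begin{prop}\label{reduce}
Let $L>0$ and $L\gs4d(A)$. There is a set $T\subset A$ such that $|T|\ls e^L$,
$\|v(t)\|_1\ls L$ for $t\in T$, and
$$
w\big(A\setminus\up{\{M[t]:\;t\in T\}}\big)\ls e^{-L}.
$$
\end{prop}
\begin{proof}
Suppose that $d(A)=\log N$. Let $T$ consist of those of the $N$ generators that satisfy
$\|t\|_1\ls2L$. The other generators cover the rest of $A$, and by Lemma \ref{tails}(i)
their cost is at most $Ne^{-2L}\ls e^{-L}$.

Suppose that $d(A)=n$. Then $\|v(t)\|_1\ls n\ls L$ for every $t$. For each value of $[t]$,
$t\in A$, with $\|[t]\|_1\ls L/2$ put one corresponding point $t$ into $T$. Counting
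nonnegative integer vectors of bounded sum, we get $|T|\ls2^{n+L/2}\ls e^L$. The rest of
$A$ is covered by the points $Ma$ with $a\in\Lambda$, $\|a\|_1>L/2$. By Lemma
\ref{tails}(i) their cost is at most
$e^{-2L}\sum_{a\in\Lambda}e^{-\|a\|_1}\ls e^{-2L}2^n\ls e^{-L}$.
\end{proof}

\section{Independent entries}\label{indep}

To bound $w(A)$ from below we use a spread measure, as in \cite{Tal,FKNP}. Suppose that a
random point $\tau\in A$ satisfies
\begin{equation}\label{spread}
\P(\tau\gs a)\ls G(a)\quad\mbox{for all }a\in\R^n_+ .
\end{equation}
Then every cover $\cW$ of $A$ has cost at least $\sum_{\cW}\P(\tau\gs a)\gs1$, so $w(A)=1$.
Both of our examples are built from the set
$$
D_u=\{x\in\R^{2k}_+:\;x_{2i-1}\vee x_{2i}\gs u\mbox{ for }i=1,\dots,k\}.
$$
Let $V$ contain one uniformly chosen element of each pair $\{2i-1,2i\}$, independently.
Then $u1_V\in D_u$. Moreover $\P(u1_V\gs a)$ vanishes unless $a\ls u1_{I(a)}$ and
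$|I(a)|\ls k$, and it never exceeds $2^{-|I(a)|}$. The first example is the familiar
coupon collector obstruction.
\begin{theo}\label{lower1}
Let $n=2k$, let $X_i$ be independent and symmetric with $\P(|X_i|\gs s)=e^{-s}$, and let
$A=D_{\log2}$. Then $w(A)=1$ and $d(A)=k\log2$. If $K\gs1$ and
$\P(KY^{(m)}\in A)\gs e^{-p}$, then
$$
K\gs\frac12\Big(\frac n{2p}\Big)^{\frac1{2m}}.
$$
\end{theo}
\begin{proof}
The set $A$ has $2^k$ minimal points. For $u=\log2$ we have $G(u1_I)=2^{-|I|}$, so
$\tau=u1_V$ satisfies (\ref{spread}). Since $\P(KY_i<u)=1-2^{-1/K}\gs1/(2K)$,
$$
\P(KY^{(m)}\in A)\ls(1-(2K)^{-2m})^k\ls\exp(-k(2K)^{-2m}).
$$
Hence $k(2K)^{-2m}\ls p$.
\end{proof}

\section{Disjoint supports}\label{disj}

Linear forms with disjoint supports are treated in \cite{B14} by means of exponential
concentration. Lemma \ref{glue} gives a minoration of this type for arbitrary increasing
events, with one copy of $Y$. Its proof shows in the simplest setting how the lemma will
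be used later.
\begin{prop}\label{disjoint}
Let $A_1,\dots,A_\ell$ be increasing sets that depend on pairwise disjoint sets of
coordinates $I_1,\dots,I_\ell$. Then
$$
\P\Big(4Y\notin\bigcup_{j\ls\ell}A_j\Big)\sum_{j\ls\ell}\P(Y\in A_j)\ls1 .
$$
\end{prop}
\begin{proof}
Let $E=\{x:\;4x\notin\bigcup_jA_j\}$, and let $Z_j$ be the set of $z$ such that $2z$ belongs
to $A_j$ and to no other $A_l$. Lemma \ref{glue} with $I=I_j$ gives
$\mu(Z_j)\gs\mu(E)\mu(A_j)$. The sets $Z_j$ are disjoint, so we can sum over $j$.
\end{proof}
A union of events with disjoint supports also shows that additional copies cannot replace
the dilation in (\ref{goal}). In the example a block of coordinates reaches the required
level only when its radial part is unusually large. This rarely happens in two copies of
the same block, so the copies do not help each other.
\begin{theo}\label{lower2}
Let $c=1/2560$. For arbitrarily large $n$ there are an unconditional log-concave vector $X$
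in $\R^n$ and an increasing set $A$ such that $w(A)=1$, while
$$
\P(1.001\,Y^{(m)}\in A)\ls4n^{-c}\quad\mbox{for all }m\ls n^{c}.
$$
\end{theo}
\begin{proof}
Let $k\gs2$, $u=16k$, and let $Z\in\R^{2k}$ have density proportional to
$e^{-\|z\|_\infty}$. The vector $|Z|=(|Z_i|)_i$ has the law of $\rho U$, where $U$ is
uniform on $[0,1]^{2k}$ and $\rho$ is independent of $U$ with density $s^{2k}e^{-s}/(2k)!$.
\smallskip

\noindent{\bf Step 1.} We construct $X$ and $A$. For $0\ls j\ls k$ put
$$
\Psi_j=\frac{e^{-u}}{(2k)!}\int_0^\infty(2s)^j(u+s)^{2k-j}e^{-s}ds .
$$
Then $\Psi_0=\P(\rho\gs u)$, and $\Psi_j=2^j\P(|Z_1|,\dots,|Z_j|\gs u)$ for $j\gs1$. The
difference $\Psi_j-\Psi_{j+1}$ is a combination with nonnegative coefficients of the
integrals $\int_0^\infty s^l(u-s)e^{-s}ds=l!(u-l-1)$, $l<2k$. Hence
$1\gs\Psi_0\gs\dots\gs\Psi_k$.

Let $\ell=\lceil1/\Psi_k\rceil\ls2/\Psi_k$. Let $X$ consist of $\ell$ independent copies of
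$Z$, so $n=2k\ell$, and let $A$ be the set of points with at least one block in $D_u$. Let
$\tau$ equal $u1_V$ on a uniformly chosen block and $0$ elsewhere. If $a\neq0$ and
$\P(\tau\gs a)>0$, then $a$ is supported in one block, and with $j=|I(a)|\ls k$
$$
\P(\tau\gs a)\ls\ell^{-1}2^{-j}\ls2^{-j}\Psi_j=G(u1_{I(a)})\ls G(a).
$$
Thus (\ref{spread}) holds and $w(A)=1$.
\smallskip

\noindent{\bf Step 2.} We estimate the probabilities for one block. Let $\sigma$ have
density $s^ke^{-s}/k!$ and let $\theta=e^{-u}(2u)^kk!/(2k)!\gs e^{-16k}16^k$. By Jensen's
inequality
$$
\Psi_k=\theta\,\E(1+\sigma/u)^k\gs\theta(17/16)^k .
$$
In particular $\ell\ls n\ls4k17^{-k}e^{16k}\ls e^{16k}$. Let $v=u/1.001$, so that
$u-v\ls0.016k$. Then
\begin{align*}
\P(|Z|\in D_v)&=\E(1-v^2/\rho^2)_+^k=\frac{e^{-v}}{(2k)!}\int_0^\infty s^k(2v+s)^ke^{-s}ds\\
&\ls e^{u-v}\theta\,\E\Big(1+\frac\sigma{2u}\Big)^k
\ls e^{u-v}\theta\,\E e^{\sigma/32}\ls e^{0.016k}\theta\Big(\frac{32}{31}\Big)^{k+1}.
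\end{align*}
Since $\log(\frac{17}{16}\cdot\frac{31}{32})>0.0288$, we obtain
$\ell\,\P(|Z|\in D_v)\ls3e^{-k/80}$. Furthermore
$\P(\rho\gs v)\ls e^{-3v/4}\E e^{3\rho/4}=e^{-3v/4}4^{2k+1}$, and therefore
$\ell\,\P(\rho\gs v)^2\ls16e^{-2k}$.
\smallskip

\noindent{\bf Step 3.} If the maximum of $m$ copies of $\rho U$ lies in $D_v$, then either
one of the copies lies in $D_v$, or two of them have $\rho\gs v$. For
$m\ls n^c\ls e^{k/160}$ it follows that
$$
\P(1.001\,Y^{(m)}\in A)\ls3me^{-k/80}+8m^2e^{-2k}\ls4e^{-k/160}\ls4n^{-c}.
$$
Finally $n\gs2k$, so $n$ can be arbitrarily large.
\end{proof}

\section{Many witnesses}\label{many}

We now allow the supports to overlap arbitrarily. As in \cite{ALWZ,FKNP,PP}, each new copy
of $Y$ replaces the witnesses by smaller fragments that remain to be realized. From the
same papers we take the device of adding a witness to the sample and reading off a fixed
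member of the family below the result. Their counting uses independence, and there adding
a witness leaves the other coordinates untouched. Here the other coordinates move, and
Lemma \ref{glue} controls by how much. We also measure progress by the number of fragments
rather than by their size.
\begin{prop}\label{step}
Let $R\gs2$ and $L\gs6R$. Suppose that $\cH\subset\Lambda$ satisfies $|\cH|\ls e^L$ and
$$
G(4a)\gs\exp(-L/(16R^2))\quad\mbox{for all }a\in\cH .
$$
Then there is a non-random $\cF\subset\Lambda$ with $|\cF|\ls e^{L/R}$ for which the
following event has probability at least $1-e^{-L}$: for every $a\in\cH$ there is $b\in\cF$
such that $b\ls a$ and $b\vee8Y\in\up{\cH}$.
\end{prop}
\begin{proof}
Put $q=L/R\gs6$, $\gamma=L/(16R^2)$ and $r=12R$. Let $\xi$ be as in Lemma \ref{thin}, so
$\P(\xi_i=1)=1/(108R)$. By Lemma \ref{tails}(i), $\|a\|_1\ls\gamma/4$ for $a\in\cH$.
\smallskip

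\noindent{\bf Step 1.} We define $\cF$. Order $\cH$ arbitrarily. For $x\in\up{\cH}$ let
$\chi(x)$ be the first element of $\cH$ below $x$. For $b\in\Lambda$ put
$$
\pi(b)=\P\big(\xi Y\in\up{\cH},\;b\ls\chi(\xi Y)\big),\qquad
\cF=\{b\in\Lambda:\;\pi(b)\gs e^{-q/2}\}.
$$
By (\ref{count}), $\sum_b\pi(b)\ls2^{\gamma/4}$. Hence $|\cF|\ls2^{\gamma/4}e^{q/2}\ls e^q$.
\smallskip

\noindent{\bf Step 2.} Fix $a\in\cH$, let $I=I(a)$ and define
\begin{align*}
B_a&=\{x\in\R^n_+:\;b\vee2x\notin\up{\cH}\mbox{ for all }b\in\cF\mbox{ with }b\ls a\},\\
U_a&=\{x\in\up{\cH}:\;b\ls a\mbox{ and }b\ls\chi(x)\mbox{ for some }b\in\Lambda\setminus\cF\}.
\end{align*}
The set $B_a$ is decreasing. By (\ref{count}) and the definition of $\cF$ we have
$\P(\xi Y\in U_a)\ls2^{\gamma/4}e^{-q/2}$. The vector $\xi'=\xi\vee1_I$ has the law of $\xi$
conditioned to equal $1$ on $I$, and $|I|\ls\gamma/4$. Therefore
\begin{equation}\label{rare}
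\P(\xi'Y\in U_a)\ls(216R)^{\gamma/4}e^{-q/2}.
\end{equation}
We claim that
\begin{equation}\label{plant}
\P(\xi Y\in B_a)\,\mu(Q_a)\ls\P(\xi'Y\in U_a).
\end{equation}
Fix the value of $\xi$. Let $\xi x\in B_a$, $y\in Q_a$, and let $z$ be related to $x,y$ as
in Lemma \ref{glue}. Then $a_i\ls z_i<8a_i$ on $I$ and $z_i\ls2x_i$ outside $I$. In
particular $\xi'z\gs a$, so $a'=\chi(\xi'z)$ is defined. Put $b=a'1_I\in\Lambda$. The nonzero
coordinates of $a$ and $a'$ are powers of $8$, and $a'_i<8a_i$ on $I$, so $b\ls a$. Outside
$I$ we have $a'_i\ls2\xi_ix_i$. Thus $b\vee2\xi x\gs a'\in\cH$, and $\xi x\in B_a$ forces
$b\notin\cF$. Consequently $\xi'z\in U_a$. So Lemma \ref{glue} applies with
$$
E=\{x:\;\xi x\in B_a\},\qquad E'=Q_a,\qquad Z=\{z:\;\xi'z\in U_a\}.
$$
Averaging over $\xi$ gives (\ref{plant}).
\smallskip

\noindent{\bf Step 3.} By Lemma \ref{tails}(iii), $\mu(Q_a)\gs e^{-2\gamma}$. For $R\gs2$ we
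have $2+\frac14\log(216R)\ls2R$, and $2R\gamma=q/8$. Hence (\ref{rare}) and (\ref{plant}) give
$$
\P(\xi Y\in B_a)\ls e^{-3q/8}\ls\tfrac12e^{-q/4}.
$$
Lemma \ref{thin} now yields $\P(4Y\in B_a)\ls2e^{-qr/4}=2e^{-3L}\ls e^{-2L}$. Summing over
$a\in\cH$ completes the proof.
\end{proof}
We can now prove (\ref{answer}).
\begin{theo}\label{main}
Let $X$ be an unconditional log-concave vector with a density on $\R^n$, let $p\gs1$ and
let $m\gs1$ be an integer. If an increasing set $A\subset\R^n_+$ satisfies
$w(A)\gs e^{-p}$, then
$$
\P(KY^{(m)}\in A)\gs e^{-p},\quad\mbox{where }K=2^{17}\max\{1,d(A)/p\}^{6/m}.
$$
\end{theo}
\begin{proof}
Write $d=d(A)$ and put
$$
J=\Big\lfloor\frac{m-1}2\Big\rfloor,\quad R=\max\{2,(d/p)^{2/m}\},\quad M=128R^2,\quad
L_j=4pR^{J+1-j}\;\;(0\ls j\ls J).
$$
Then $2J+1\ls m$, $d\ls pR^{J+1}=L_0/4$ and $2^{14}R^3\ls K$. Since $L_J\gs8p$ and
$L_j\gs2L_{j+1}$,
\begin{equation}\label{sum}
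\sum_{j=0}^Je^{-L_j}\ls2e^{-8p}.
\end{equation}
Suppose first that $J=0$ and $d=\log N$. One of the $N$ generators has
$G(t)\gs e^{-p}/N\gs e^{-(1+R)p}$. By (\ref{power}), $G(t/(1+R))\gs e^{-p}$, which suffices.
We exclude this case from now on.
\smallskip

\noindent{\bf Step 1.} We use $Y^1,\dots,Y^J$ to construct the fragments. Take $T$ from
Proposition \ref{reduce} with $L=L_0$, and let $\cF_0=\{[t]:\;t\in T\}$. Suppose that
$\cF_j\subset\Lambda$ is determined by $Y^1,\dots,Y^j$ and $|\cF_j|\ls e^{L_j}$. Put
$$
\cH_j=\{a\in\cF_j:\;G(4a)\gs\exp(-L_j/(16R^2))\},\qquad\cW_j=\{Ma:\;a\in\cF_j\setminus\cH_j\}.
$$
By (\ref{power}) with $\lambda=32R^2$, each point of $\cW_j$ costs at most $e^{-2L_j}$. So
$\cW_j$ costs at most $e^{-L_j}$. If $j<J$, let $\cF$ be given by Proposition \ref{step} for
$\cH_j$ and $L_j$, and define
$$
\cF_{j+1}=\{b\in\cF:\;b\vee8Y^{j+1}\in\up{\cH_j}\}.
$$
Then $|\cF_{j+1}|\ls e^{L_{j+1}}$. Conditionally on $Y^1,\dots,Y^j$, the inclusion
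$\cH_j\subset\up{\cF_{j+1}}$ has probability at least $1-e^{-L_j}$. Let $\Omega_1$ be the
event that it holds for all $j<J$. By (\ref{sum}), $\P(\Omega_1)\gs0.99$.
\smallskip

\noindent{\bf Step 2.} On $\Omega_1$ the family $\cH_J$ is nonempty. Otherwise
$\cW_0\cup\dots\cup\cW_J$ would cover $\up{M\cF_0}$, and Proposition \ref{reduce} together
with (\ref{sum}) would give $w(A)\ls3e^{-8p}<e^{-p}$.

Choose $b\in\cH_J$. Going back through the definitions of $\cF_J,\dots,\cF_1$ we find
$t\in T$ such that, with $Y^{(0)}=0$,
\begin{equation}\label{large}
[t]\ls b\vee8Y^{(J)},\qquad G(4b)\gs e^{-p/(4R)}\gs e^{-p/8}.
\end{equation}
We make all choices by fixed orderings, so $b$ and $t$ are measurable functions of
$Y^1,\dots,Y^J$.
\smallskip

\noindent{\bf Step 3.} The next $J$ copies realize most of the small coordinates of $t$. Let
$$
S=\{i\ls n:\;RY^j_i<v_i(t)\mbox{ for all }J<j\ls2J\}.
$$
If $J\gs1$, then by (\ref{small}) the conditional expectation of $|S|$ given
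$Y^1,\dots,Y^J$ is at most
$$
\sum_{i=1}^n(v_i(t)/R)^J\ls R^{-J}\|v(t)\|_1\ls R^{-J}L_0=4pR .
$$
If $J=0$, then $|S|=n=d\ls pR$. In both cases the event
$\Omega_2=\Omega_1\cap\{|S|\ls8pR\}$ has probability at least $0.49$.
\smallskip

\noindent{\bf Step 4.} What is left is a single witness $a=b+(128R)^{-1}1_S$. It is a convex
combination of $4b$, $\frac141_S$ and $0$. On $\Omega_2$, log-concavity of $G$, (\ref{large})
and Lemma \ref{tails}(ii) give
$$
G(a)\gs G(4b)^{1/4}\,G(\tfrac141_S)^{1/(32R)}\gs e^{-p/32}2^{-p/4}\gs e^{-p/4}.
$$
So the event $\Omega_2\cap\{Y^{2J+1}\gs a\}$ has probability at least
$0.49e^{-p/4}\gs e^{-p}$. On this event $[t]\ls8Y^{(m)}$ and $v(t)\ls128R\,Y^{(m)}$. By
(\ref{round}),
$$
t\ls128RM\,Y^{(m)}=2^{14}R^3Y^{(m)}\ls KY^{(m)}.
$$
Since $t\in A$ and $A$ is increasing, $KY^{(m)}\in A$.
\end{proof}
We finish with the form that (\ref{single}) takes for all $p\gs1$. The growth condition is
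the one used in \cite[Theorem 2]{B14}.
\begin{coro}
Let $F:\R^n_+\to\R_+$ be Borel and nondecreasing in each coordinate. Suppose that
$F(\lambda x)\ls\bar C\lambda^{\alpha}F(x)$ for some $\bar C,\alpha>0$ and all $\lambda\gs1$,
$x\in\R^n_+$. For $p\gs1$ put
$$
W_p(F)=\sup\{u\gs0:\;w(\{F\gs u\})\gs e^{-p}\},\qquad m=\max\{1,\lceil6\log_2(n/p)\rceil\}.
$$
Then, with $D$ depending only on $\bar C$ and $\alpha$,
$$
D^{-1}\|F(Y)\|_p\ls W_p(F)\ls D\|F(Y^{(m)})\|_p .
$$
\end{coro}
\begin{proof}
If $u>W_p(F)$ and $\lambda\gs1$, then Proposition \ref{trivial} gives
$$
\P(F(Y)\gs\bar C\lambda^\alpha u)\ls\P(F(Y/\lambda)\gs u)\ls e^{-\lambda p}.
$$
Integrating by parts,
$\E F(Y)^p\ls(\bar Cu)^p(1+p^{-\alpha p}\Gamma(\alpha p+1))\ls(Du)^p$. On the other hand, if
$w(\{F\gs u\})\gs e^{-p}$, then Theorem \ref{main} gives
$\P(F(2^{18}Y^{(m)})\gs u)\gs e^{-p}$. Hence $u\ls e\bar C2^{18\alpha}\|F(Y^{(m)})\|_p$.
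\end{proof}
Because of the dilation, Theorem \ref{main} does not contain the Park--Pham theorem. In that
theorem the logarithm depends only on the largest support of a minimal point of $A$. We do
not know whether this quantity can replace $d(A)$ in Theorem \ref{main}.

\end{document}
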